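# Learn-Audit-Differentiate Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhang and Hong (2026) proved that a surrogate with error $a$ estimates the $r$th derivatives of a $\beta$-smooth function at rate $a^{1-r/\beta}$, provided that the surrogate's own derivatives of order $\beta$ stay bounded. We obtain this rate for every surrogate, even a discontinuous one, and in every $L_p$ norm. Before differentiation, the surrogate is truncated at a resolution selected by additional simulation runs. The selection uses neither $a$ nor the smoothness of the target. It needs order $a^{-2}$ runs in any dimension, which is optimal for adaptive procedures. For uniformly sampled runs, we also determine the minimax $L_q$ derivative rate obtainable from an $L_2$-accurate surrogate. This rate changes form at $q=2\beta/(\beta-r)$, and one estimator attains it for all $\beta$, $r$ and $q$.

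## 1. Introduction

An expensive simulation model is often replaced by a fitted surrogate, whose derivatives then guide optimization, hedging or sensitivity analysis. Lin, Zhang and Hong (2026) call this strategy *learn-then-differentiate* (LTD). Their main theorem, which follows earlier work of Yatracos (1989), converts a convergence rate for the surrogate into a rate for its derivatives. It assumes that the surrogate has bounded derivatives of the same order as the target. Trees and ReLU networks generally lack such derivatives, and for smooth learners the bound must be proved or imposed.

Related work falls into three groups. The first analyzes particular learners. Derivative rates for kernel ridge regression appear in Fischer and Steinwart (2020) and Hou and Li (2026). The latter obtain sharp uniform rates for a localized kernel, and show that an equivalent kernel norm can destroy the required bias bound. Xu and Yang (2026) study gradient-penalized networks, and Peng (2026) studies uniform convergence of least-squares estimators.

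The second group smooths an approximation before differentiating it. Fan, Wang and Zhao (2024), for example, convolve a trained network with a kernel. Classical regularization attains the optimal order when the error level is known (Engl et al. 1996), or when a smoothness ball containing the target is known (Ivanov 1962). With neither, no rule based on the approximation alone can work in general (Bakushinskii 1984). Harrach et al. (2020) avoid this obstruction when the approximation is an average of unbiased measurements, whose error can be estimated. A trained surrogate need not have that form.

The third group combines a black-box predictor with fresh data. Balakrishnan et al. (2023) develop a minimax framework of this kind for scalar functionals. Li and Zhang (2026) and Zhou (2026) estimate the regression function itself.

Two questions remain. *Can the LTD rate be attained for an arbitrary surrogate when its accuracy and the target's smoothness are both unknown?* And *how much is an $L_2$ guarantee worth when derivatives are needed in a stronger norm?* We answer both by *auditing* the surrogate, that is, by checking selected features of it against new simulation runs. Our contributions are the following.

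1. *Rate transfer without surrogate regularity.* With $m$ audit runs, any surrogate with $L_p$ error $a$ yields derivative error of order $(a+m^{-1/2})^{1-r/\beta}$, with no logarithmic loss (Theorem 1).
2. *Transfer to stronger norms.* An $L_2$ rate transfers without loss to $L_q$ for $q\le 2\beta/(\beta-r)$. For larger $q$ we give the exact order, including logarithms (Theorem 2).
3. *Matching lower bounds.* Both results are sharp, including the audit budget needed for adaptation and its dependence on the confidence level (Theorem 3).

Section 2 gives the setting and two tools. Sections 3 and 4 answer the two questions, and Section 5 proves the lower bounds. Section 6 treats representative learners, and Section 7 concludes.

## 2. Foundations

Let $\Theta=[0,1]^d$. A simulation run at $\theta$ returns an output $F$ satisfying
$$
\mathbb E[F\mid\theta]=J(\theta),\qquad \mathbb E[F^2\mid\theta]\le1 .
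$$
Runs are independent given their inputs. Any known second-moment bound reduces to this case by scaling.

The surrogate $\widehat J$ is an arbitrary measurable function. We condition on its training data throughout. Write $[y]_B$ for the projection of $y$ onto $[-B,B]$. Since $|J|\le1$, replacing $\widehat J$ by $[\widehat J]_1$ cannot increase its error, so we assume $|\widehat J|\le1$.

We write $\|\cdot\|_p$ for the $L_p(\Theta)$ norm and set $\|D^{(r)}f\|_p=\max_{|\alpha|=r}\|D^\alpha f\|_p$. The order $r\ge1$ is an integer, while $\beta>r$ may be real. Constants $C,c>0$ may change between lines.

### 2.1. The Existing Transfer Principle and Its Limitation

Theorem 2 of Lin et al. (2026) concerns $p\in\{2,\infty\}$, integer $\beta$, $J\in C^\beta(\Theta)$ and $a_n\to0$. It states that
$$
\|\widehat J_n-J\|_p=O_p(a_n)\quad\text{and}\quad\|D^{(\beta)}\widehat J_n\|_p=O_p(1) \tag{1}
$$
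imply $\|D^{(r)}(\widehat J_n-J)\|_p=O_p(a_n^{1-r/\beta})$. Their Corollary 1 converts an $L_2$ rate into the uniform derivative rate $a_n^{2(\beta-r)/(2\beta+d)}$ or $a_n^{(\beta-r-d/2)/\beta}$, depending on the derivative bound available.

The second condition in (1) cannot simply be deleted. The surrogate $J+a\sin(\theta_1/a^2)$ has error at most $a$ and gradient error of order $1/a$. A theorem for all surrogates must therefore modify the surrogate.

### 2.2. A Multiresolution Representation

We use two classical results. First, there is a single linear extension operator that is bounded from $W^{\nu,p}(\Theta)$ to $W^{\nu,p}(\mathbb R^d)$ for all integers $\nu\ge0$ and all $1\le p\le\infty$ (Stein 1970, Chapter VI, Theorem 5). Multiply it by a smooth cutoff that equals one on $\Theta$ and is supported in $(-1,2)^d$. This gives an extension $\mathcal E$ to the torus $\mathbb T=\mathbb R^d/(3\mathbb Z)^d$.

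Second, the periodized Meyer wavelets $\{\psi_{jk}:j\ge0,\ 1\le k\le N_j\}$, with the constant function included in level zero, form an orthonormal basis of $L_2(\mathbb T)$. Here $2^{jd}\le N_j\le2^{(j+1)d}$. For every multi-index $\alpha$ and integer $\nu\ge0$,
$$
\|D^\alpha\psi_{jk}\|_{L_1(\mathbb T)}\le C2^{j(|\alpha|-d/2)},\qquad
\sum_k|D^\alpha\psi_{jk}|\le C2^{j(|\alpha|+d/2)},
$$
and the level-$j$ coefficients of $g$ have $\ell_p$ norm at most $C2^{-j(\nu+d/2-d/p)}\|g\|_{W^{\nu,p}(\mathbb T)}$ (Meyer 1992; Giné and Nickl 2016, Chapter 4).

On $\mathbb R^N$ we use the normalized quantities
$$
|u|_p=\Big(\frac1N\sum_k|u_k|^p\Big)^{1/p},\qquad |u|_\infty=\max_k|u_k|,\qquad \langle u,v\rangle=\frac1N\sum_ku_kv_k .
$$
With $\mathcal E^*$ denoting the $L_2$ adjoint, define
$$
x_j(f)=N_j^{1/2}\Big(\int_{\mathbb T}\psi_{jk}\,\mathcal Ef\Big)_{k\le N_j},\qquad
\Psi_ju=N_j^{-1/2}\sum_ku_k\psi_{jk},\qquad \Phi_ju=\mathcal E^*\Psi_ju .
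$$

**Lemma 1.** *There is $\kappa\ge1$, depending only on $d$, such that the following hold for bounded $f$ and $1\le p\le\infty$.*

*(a) $f=\sum_j\Psi_jx_j(f)$ in $L_2(\Theta)$, and $\sum_j|x_j(f)|_2^2\le\kappa^2\|f\|_2^2$.*

*(b) $|x_j(f)|_p\le\kappa\|f\|_p$, and $|x_j(f)|_p\le C2^{-j\nu}\|f\|_{W^{\nu,p}(\Theta)}$ for each integer $\nu\ge0$.*

*(c) $\|D^\alpha\Psi_ju\|_p\le C2^{j|\alpha|}|u|_p$.*

*(d) $\langle x_j(f),u\rangle=\int_\Theta f\,\Phi_ju$, and $\|\Phi_ju\|_p\le\kappa|u|_p$.*

*Proof.* Part (a) follows from Parseval's identity. Parts (b) and (c) follow from the quoted bounds. Interpolation between $p=1$ and $p=\infty$ gives (c) for intermediate $p$ and makes $\kappa$ independent of $p$. The identity in (d) is the definition of the adjoint. With $p'$ conjugate to $p$, this identity and (b) give $|\int f\,\Phi_ju|\le\kappa\|f\|_{p'}|u|_p$, and duality gives the last bound. ∎

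We measure smoothness by the Besov norm
$$
\|f\|_{\beta,p}=\sup_{j\ge0}2^{j\beta}|x_j(f)|_p .
$$
For integer $\beta$ it is at most $C\|f\|_{W^{\beta,p}}$, so it is finite on $C^\beta(\Theta)$.

Write $x_j=x_j(J)$, $\widehat x_j=x_j(\widehat J)$ and $j_m=\lceil\log_2m\rceil$, where $m\ge3$ is the audit budget. We will repeatedly use
$$
\sum_{j\ge0}2^{jr}\min\{L2^{-j\gamma},s\}\le CL^{r/\gamma}s^{1-r/\gamma}\qquad(\gamma>r,\ \ L,s\ge0), \tag{2}
$$
which follows by splitting the sum where the two terms cross.

### 2.3. Estimating a Linear Functional

**Lemma 2.** *Let $\phi=w\pi$, where $\pi$ is a probability density on $\Theta$ and $w$ is bounded. Make $m$ runs at independent inputs $\theta_i\sim\pi$. For $B,\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$
\Big|\frac1m\sum_{i=1}^m[F_i]_B\,w(\theta_i)-\int J\phi\Big|
\le\frac{\|\phi\|_1}{B}+\Big(\frac{2\ell}{m}\int w^2\pi\Big)^{1/2}+\frac{B\|w\|_\infty\ell}{m}.
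$$

*Proof.* The inequality $|F-[F]_B|\le F^2/B$ bounds the bias by the first term. Each summand has variance at most $\int w^2\pi$ and modulus at most $B\|w\|_\infty$. Bernstein's inequality gives the other two terms. ∎

## 3. A General Convergence Principle

We do not try to estimate the surrogate's error. Instead, for each amplitude $b$, we find the finest level at which the surrogate has a component of size at least $b$, and test whether $J$ shares that component.

Either outcome is useful. If $J$ shares it, then $b$ is compatible with the smoothness of $J$ at that level and at all coarser levels. If not, the surrogate's error is at least of order $b$, so discarding components of that size is affordable.

### 3.1. The Audited Estimator

Fix $p\in[1,\infty]$ and $\delta\in(0,1)$, and put $\ell=\log(4/\delta)$. For $t=0,1,\dots$, define
$$
b_t=32\kappa\,2^t\sqrt{\ell/m},\qquad j(t)=\max\{0\le j\le j_m:|\widehat x_j|_p\ge b_t\},
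$$
with $\max\emptyset=-1$. If $j(t)=-1$, test $t$ passes without simulation. Otherwise, proceed as follows.

1. Choose $u_t$ with $|u_t|_{p'}=1$ and $\langle\widehat x_{j(t)},u_t\rangle=|\widehat x_{j(t)}|_p$. Put $\phi_t=\Phi_{j(t)}u_t$, which is nonzero by Lemma 1(d).
2. Make $m_t=\lfloor2^{-t-1}m\rfloor$ runs at independent inputs with density $|\phi_t|/\|\phi_t\|_1$.
3. With $B_t=(m_t/(2^t\ell))^{1/2}$, compute
$$
Y_t=\frac{\|\phi_t\|_1}{m_t}\sum_{i=1}^{m_t}[F_i]_{B_t}\operatorname{sign}\phi_t(\theta_i).
$$
Test $t$ passes if $Y_t\ge b_t/2$.

Let $T$ be the smallest index such that all tests $t\ge T$ pass. The audited surrogate is
$$
\overline J=\sum_{0\le j\le j(T)}\Psi_j\widehat x_j .
$$

This is well defined. If $j(t)\ge0$, then $b_t\le\kappa$ by Lemma 1(b), so $2^t\le\sqrt m/32$. Hence only finitely many tests need simulation, and each has $m_t\ge2^{-t-2}m$. At most $m$ runs are used in total.

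### 3.2. Transferring Rates from an Arbitrary Surrogate

**Theorem 1.** *For every $\widehat J$, the following holds with probability at least $1-\delta$. Simultaneously for all $1\le r<\beta$ and all $L$ with $\|J\|_{\beta,p}\le L\le\sqrt m$,*
$$
\|D^{(r)}(\overline J-J)\|_p\le C\,L^{r/\beta}\left(\|\widehat J-J\|_p+\sqrt{\frac{\log(4/\delta)}{m}}\right)^{1-r/\beta},
$$
*where $C$ depends only on $d$, $r$ and $\beta$.*

*Proof.* Lemma 1(d) gives $\|\phi_t\|_1\le\kappa|u_t|_1\le\kappa$. Apply Lemma 2 with $w=\|\phi_t\|_1\operatorname{sign}\phi_t$ and confidence parameter $2^t\ell$. With probability at least $1-2e^{-2^t\ell}$,
$$
|Y_t-\langle x_{j(t)},u_t\rangle|\le4\kappa\sqrt{2^t\ell/m_t}\le b_t/4 .
$$
Since $\sum_t2e^{-2^t\ell}\le4e^{-\ell}=\delta$, we may assume that this holds whenever $j(t)\ge0$.

Put $\Delta=\sup_j|\widehat x_j-x_j|_p$, so that $\Delta\le\kappa\|\widehat J-J\|_p$. If a test with $j(t)\ge0$ passes, then
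$$
|x_{j(t)}|_p\ge\langle x_{j(t)},u_t\rangle\ge b_t/4. \tag{3}
$$
If test $t$ fails, then $\langle x_{j(t)},u_t\rangle<3b_t/4$, and so
$$
\Delta\ge\langle\widehat x_{j(t)}-x_{j(t)},u_t\rangle\ge b_t/4 .
$$
Either $T=0$ or test $T-1$ fails. Therefore
$$
b_T\le\max\{b_0,8\Delta\}. \tag{4}
$$

Write $\overline J-J=\sum_j\Psi_jz_j$, where $z_j=\widehat x_j-x_j$ for $j\le j(T)$ and $z_j=-x_j$ otherwise. We claim that
$$
|z_j|_p\le9\min\{L2^{-j\beta},\ \Delta+b_0\}\qquad\text{for all }j. \tag{5}
$$

Suppose first that $j\le j(T)$. Let $t$ be the largest index with $j(t)\ge j$. Then $t\ge T$, so test $t$ passes. Also $j(t+1)<j$, so $|\widehat x_j|_p<b_{t+1}$. By (3),
$$
|\widehat x_j|_p<2b_t\le8|x_{j(t)}|_p\le8L2^{-j\beta}. \tag{6}
$$
Together with $|z_j|_p\le\Delta$, this proves (5) for these levels.

Now suppose that $j>j(T)$, so that $|z_j|_p=|x_j|_p\le L2^{-j\beta}$. If $j\le j_m$, then (4) gives
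$$
|x_j|_p\le|\widehat x_j|_p+\Delta<b_T+\Delta\le9\Delta+b_0 .
$$
If $j>j_m$, then $|x_j|_p\le L/m\le b_0$. This completes the proof of (5).

By Lemma 1(c), $\|D^{(r)}(\overline J-J)\|_p\le C\sum_j2^{jr}|z_j|_p$. The theorem follows from (5) and (2). ∎

**Corollary 1.** *Let $\|J\|_{\beta,p}<\infty$ and $\|\widehat J_n-J\|_p=O_p(a_n)$, where $a_n\to0$. If $\delta_n\to0$ and $\log(1/\delta_n)/m_n=O(a_n^2)$, then*
$$
\|D^{(r)}(\overline J_n-J)\|_p=O_p\big(a_n^{1-r/\beta}\big),\qquad 1\le r<\beta .
$$
*In particular, $m_n=\lceil n/\log n\rceil$ and $\delta_n=1/n$ work for every $\beta$ and every rate $a_n\ge n^{-1/2}\log n$.*

*Proof.* The assumptions force $m_n\to\infty$. Apply Theorem 1 conditionally on the training data. ∎

**Remark 1.** Corollary 1 removes the second condition in (1), at the cost of a vanishing fraction of the training budget. Inequality (6) replaces that condition: the retained levels inherit the smoothness of $J$. Donoho (1995) proved an inheritance property of this kind for soft thresholding in Gaussian noise of known level. Our choice of $T$ resembles the rule of Lepski (1991), but it uses no bound on the error of the candidates.

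**Remark 2.** If $\mathbb E[F^2\mid\theta]\le M^2$, scaling multiplies the square-root term in Theorem 1 by $M$. An unknown $M$ can therefore be replaced by any slowly diverging sequence.

## 4. Transferring $L_2$ Rates to Stronger Norms

Most learning guarantees are stated in $L_2$. Such a guarantee allows narrow errors, which matter in stronger norms. We now audit the surrogate more finely and then repair its largest errors. All steps in this section use the same $m$ runs, at independent uniform inputs.

### 4.1. Removing Spurious Components

For $0\le j,t\le j_m$, let $v_{jt}$ agree with $\widehat x_j$ on the entries whose modulus lies in $(\kappa2^{-t-1},\kappa2^{-t}]$, and vanish elsewhere. Grouping predictions by size is familiar from histogram calibration (Zadrozny and Elkan 2001). Retain the group $v=v_{jt}$ if
$$
|v|_2\ge\tau:=\frac{(\log m)^2}{\sqrt m}\qquad\text{and}\qquad\frac1m\sum_{i=1}^mF_i\,(\Phi_jv)(\theta_i)\ge\frac{|v|_2^2}{2}.
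$$
Let $\check x_j$ be the sum of the retained groups at level $j$, and put $\eta_m=(\log m)^3/\sqrt m$.

**Lemma 3.** *With probability at least $1-C/(\log m)^2$,*
$$
|\check x_j-x_j|_\infty\le9|x_j|_\infty\quad(j\le j_m),\qquad
\sum_{j\le j_m}|\check x_j-x_j|_2^2\le C\big(\|\widehat J-J\|_2^2+\eta_m^2\big).
$$

*Proof.* The sample mean for $v$ has expectation $\langle x_j,v\rangle$ and variance at most $\kappa^2|v|_2^2/m$. If $|v|_2\ge\tau$, Chebyshev's inequality shows that its error exceeds $|v|_2^2/4$ with probability at most $16\kappa^2/(\log m)^4$. There are $(j_m+1)^2$ groups, so we may assume that no such error occurs.

The nonzero entries of a group are within a factor of two in modulus. A retained group thus satisfies
$$
|x_j|_\infty|v|_1\ge\langle x_j,v\rangle\ge|v|_2^2/4\ge|v|_\infty|v|_1/8 .
$$
Groups have disjoint supports, so $|\check x_j|_\infty\le8|x_j|_\infty$. This proves the first assertion.

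A discarded group with $|v|_2\ge\tau$ satisfies $\langle\widehat x_j-x_j,v\rangle\ge|v|_2^2/4$. By Cauchy–Schwarz,
$$
|v|_2\le4\,|(\widehat x_j-x_j)\mathbf 1_{\operatorname{supp}v}|_2 .
$$
The other discarded groups have norm below $\tau$, and ungrouped entries have modulus at most $\kappa/m$. Hence
$$
\sum_{j\le j_m}|\check x_j-\widehat x_j|_2^2\le16\sum_j|\widehat x_j-x_j|_2^2+(j_m+1)^2\tau^2+(j_m+1)\kappa^2/m^2 .
$$
Lemma 1(a) and the triangle inequality give the second assertion. ∎

### 4.2. Repairing Large Errors

Fix $j\le j_m$, write $N=N_j$, and set
$$
\sigma_j^2=\frac{N+\log m}{m},\qquad s_k=\sigma_j\sqrt{2\log(2eN/k)}\quad(0<k\le N).
$$
For each power of two $k\le N$, define $y^{(k)}\in\mathbb R^N$ by
$$
\langle y^{(k)},u\rangle=\frac1m\sum_{i=1}^m[F_i]_{1/s_k}(\Phi_ju)(\theta_i)\qquad\text{for all }u .
$$

Start from the zero vector. Taking these values of $k$ in decreasing order, project each coordinate onto the interval of radius $4\kappa s_k$ around the corresponding coordinate of $y^{(k)}$. Call the result $y$.

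Next, rank the entries of $y-\check x_j$ by decreasing modulus. Move the $i$th entry toward zero by $12\kappa s_i$, stopping at zero. Add the resulting vector to $\check x_j$ to obtain $\widetilde x_j$. The final estimator is
$$
\widetilde J=\sum_{j\le j_m}\Psi_j\widetilde x_j .
$$
Combining intervals across confidence levels follows Devroye et al. (2016). The rank-dependent thresholds are of the type used by Abramovich et al. (2006).

**Lemma 4.** *With probability at least $1-\sum_{j\ge0}2/(N_j+\log m)$, the errors $z_j=\widetilde x_j-x_j$, $j\le j_m$, satisfy*
$$
|z_j|_p\le2|\check x_j-x_j|_p,\qquad p\in\{2,\infty\}, \tag{7}
$$
$$
N_j^{-1}\,\#\{k:|z_{jk}|>\zeta\}\le4e\exp(-c\zeta^2/\sigma_j^2),\qquad\zeta>0. \tag{8}
$$

*Proof.* Fix $j$ and a power of two $k\le N$. Let $u\in\{0,\pm1\}^N$ have $k$ nonzero entries, so that $|u|_1=|u|_2^2=k/N$ and $|u|_\infty=1$. Put $\rho=(N+\log m)/N$. Apply Lemma 2 with $\pi=1$, $B=1/s_k$ and
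$$
\ell=ms_k^2k/N=2\rho k\log(2eN/k).
$$
By Lemma 1(d), we obtain $|\langle y^{(k)}-x_j,u\rangle|\le4\kappa s_kk/N$, except with probability $2e^{-\ell}$.

There are at most $(2eN/k)^k$ such vectors. Since $(eN/k)^k\ge eN$ and $\rho\ge1$, the probability that the bound fails for one of them is at most
$$
2(2eN/k)^{-\rho k}\le2^{1-k}(eN)^{-\rho}\le2^{1-k}/(N+\log m).
$$
Summing over $k$ and $j$ gives the stated probability. Assume from now on that all these bounds hold.

At stage $k$, at most $k-1$ intervals miss the true coordinate. Otherwise, the signs of $k$ such errors would define a vector $u$ violating the bound. Thus all but at most $2k-2$ coordinates are covered at stage $k$ and at every later stage. For these coordinates, the error after stage $k$ is at most $8\kappa s_k$, and later projections cannot increase it.

Write $v^*$ for the moduli of a vector $v$ in decreasing order, and let $\xi=y-x_j$. Given $i\le N$, take the largest power of two $k\le(i+1)/2$. Then $2k-2<i$ and $k>i/4$, so
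$$
\xi_i^*\le8\kappa s_{i/4}\le8\sqrt2\,\kappa s_i\le12\kappa s_i. \tag{9}
$$

Put $v=y-\check x_j$. The entries of $\widetilde x_j-\check x_j$ have moduli $(v_i^*-12\kappa s_i)_+$, which are at most $|v_i^*-\xi_i^*|$ by (9). Decreasing rearrangement is nonexpansive in $\ell_p$, so
$$
|\widetilde x_j-\check x_j|_p\le|v^*-\xi^*|_p\le|v-\xi|_p=|x_j-\check x_j|_p .
$$
This proves (7).

Finally, $z_j=(\widetilde x_j-y)+\xi$. By construction and by (9), each summand has at most $\#\{i:12\kappa s_i>\zeta/2\}$ entries of modulus above $\zeta/2$. This number is at most $2eN\exp\{-\zeta^2/(1152\kappa^2\sigma_j^2)\}$, which proves (8). ∎

### 4.3. The Convergence Rate

Define
$$
q_*=\frac{2\beta}{\beta-r},\qquad\epsilon_m=m^{-\beta/(2\beta+d)},\qquad\bar a=\min\{a,\epsilon_m\}.
$$
Let $\lambda=\log(e\epsilon_m/\bar a)$ if $q<\infty$, and $\lambda=\log m$ if $q=\infty$. Set
$$
R_q(a,m)=\begin{cases}\bar a^{\,1-r/\beta},&1\le q\le q_*,\\[4pt]
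\bar a^{\,2/q}\,(\lambda/m)^{(\beta-r-2\beta/q)/(2\beta+d)},&q_*<q\le\infty .\end{cases}
$$

**Theorem 2.** *The following holds with probability tending to one as $m\to\infty$, uniformly over the simulation model and the surrogate. Simultaneously for all $1\le r<\beta$, $1\le q\le\infty$, $L\ge\|J\|_{\beta,\infty}$ and $a\ge\max\{\|\widehat J-J\|_2,\eta_m\}$,*
$$
\|D^{(r)}(\widetilde J-J)\|_q\le C\,R_q(a,m),
$$
*where $C$ depends only on $d,r,\beta,q$ and $L$.*

*Proof.* Work on the events of Lemmas 3 and 4. Their probabilities tend to one, in the second case by dominated convergence. Put $z_j=-x_j$ for $j>j_m$, so that $\widetilde J-J=\sum_j\Psi_jz_j$. We first show that
$$
|z_j|_\infty\le18L2^{-j\beta},\qquad\sum_j|z_j|_2^2\le C\bar a^2. \tag{10}
$$
Lemma 3 and (7) give the first inequality. They also bound the sum by $Ca^2$, because the levels above $j_m$ contribute at most $C/m^2$. Integrating (8) gives $|z_j|_s\le C_s\sigma_j$ for each finite $s$ and $j\le j_m$. Use this when $2^j\le m^{1/(2\beta+d)}$, and the first inequality in (10) otherwise. The sum is then also at most $C\epsilon_m^2$, which proves (10).

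*Case $q\le q_*$.* We use the pointwise splitting argument of Hedberg (1972). Fix $|\alpha|=r$, and put $g_j=2^{-jr}D^\alpha\Psi_jz_j$ and $H=\sup_j|g_j|$. Lemma 1(c) and (10) give
$$
|g_j|\le C2^{-j\beta},\qquad\|H\|_2^2\le\sum_j\|g_j\|_2^2\le C\bar a^2 .
$$
By (2), $|D^\alpha(\widetilde J-J)|\le CH^{1-r/\beta}=CH^{2/q_*}$ pointwise. Its $L_{q_*}$ norm, and hence its $L_q$ norm, is at most $C\bar a^{1-r/\beta}$.

*Case $q>q_*$.* Put $h=(\lambda/m)^{1/(2\beta+d)}$ and $\gamma=\beta(1-2/q)$, so that $\gamma>r$. We claim that
$$
|z_j|_q\le C\bar a^{2/q}\min\{2^{-j\gamma},h^\gamma\}. \tag{11}
$$
When $2^{-j}<h$, this follows from (10) and $|z_j|_q\le|z_j|_2^{2/q}|z_j|_\infty^{1-2/q}$.

Suppose that $2^{-j}\ge h$, which implies $j\le j_m$. Since $1\le\lambda\le1+\log m$, we have $\log m\le Ch^{-d}$ and thus $\sigma_j^2\le Ch^{-d}/m$. It follows that
$$
\sigma_j\sqrt\lambda\le Ch^\beta,\qquad\sigma_j\le C\epsilon_m .
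$$
For $q=\infty$, take $\zeta=A\sigma_j\sqrt{\log m}$ in (8). As $N_j\le(4m)^d$, a large constant $A$ makes the right side smaller than $1/N_j$. Hence $|z_j|_\infty\le Ch^\beta$, as claimed.

For $q<\infty$, split the entries at $\zeta=A\sigma_j\sqrt\lambda$, choosing $A$ so that the right side of (8) is at most $Ce^{-4\lambda}$. Applying Cauchy–Schwarz to the large entries gives
$$
|z_j|_q^q\le\zeta^{q-2}|z_j|_2^2+C|z_j|_{2q}^q\,e^{-2\lambda}
\le Ch^{\beta(q-2)}\big(\bar a^2+\epsilon_m^2e^{-2\lambda}\big).
$$
Since $\epsilon_me^{-\lambda}\le\bar a$, this proves (11).

Lemma 1(c), (11) and (2) bound the derivative error by $C\bar a^{2/q}h^{\gamma-r}=CR_q(a,m)$. ∎

**Remark 3.** With $m=n$ and $q=\infty$, the bound is $(\log n/n)^{(\beta-r)/(2\beta+d)}$. For $a_n\ge\eta_n$, this is of smaller order than both bounds in Corollary 1 of Lin et al. (2026). It is the rate of Stone (1982), which the new runs can attain without any surrogate. The gain from the surrogate occurs at finite $q$, and the next section shows that this limitation is unavoidable.

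## 5. Limits of Rate Transfer

Following Balakrishnan et al. (2023), a *procedure* sees $\widehat J$ and $m$ new runs, but not the training data. It returns an estimate $G$ of $D^\alpha J$ for a fixed $|\alpha|=r$. A *sequential* procedure may choose each input using $\widehat J$ and all earlier outputs.

It suffices to consider the Gaussian model $F=J(\theta)+Z/2$, where $Z\sim N(0,1)$ and $\|J\|_\infty\le1/2$.

**Theorem 3.** *Fix $1\le r<\beta$ and $p,q\in[1,\infty]$. In each statement, $c>0$ does not depend on $m$, $a$, $\delta$ or the procedure.*

*(i) Let $m$ be large and $0<a\le\epsilon_m$. For every sequential procedure, there is a pair $(J,\widehat J)$ with $\|J\|_{\beta,\infty}\le1$ and $\|\widehat J-J\|_\infty\le a$ such that*
$$
\mathbb P\big(\|G-D^\alpha J\|_p\ge c\,a^{1-r/\beta}\big)\ge1/2 .
$$

*(ii) Let $m$ be large and $a\ge\eta_m$. For every procedure using independent uniform inputs, there is a pair with $\|J\|_{\beta,\infty}\le1$ and $\|\widehat J-J\|_2\le a$ such that*
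$$
\mathbb P\big(\|G-D^\alpha J\|_q\ge c\,R_q(a,m)\big)\ge1/2 .
$$

*(iii) Fix $\beta'>\beta$ and $C'>0$. Let $\delta\le1/16$, and let $b=\sqrt{\log(1/\delta)/m}$ be sufficiently small. Suppose that a sequential procedure satisfies*
$$
\mathbb P\Big(\|G-D^\alpha J\|_p\le C'\big(\|\widehat J-J\|_p+b\big)^{1-r/\beta'}\Big)\ge1-\delta
$$
*for all pairs with $\|J\|_{\beta',\infty}\le1$. Then there is $J$ with $\|J\|_{\beta,\infty}\le1$ such that, given the exact surrogate $\widehat J=J$,*
$$
\mathbb P\big(\|G-D^\alpha J\|_p\ge c\,b^{1-r/\beta}\big)\ge1/2 .
$$

*Proof.* Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$, and note that $D^\alpha\varphi\ne0$. For a positive integer $K$, put $N=K^d$ and
$$
g_S(\theta)=c_0K^{-\beta}\sum_{i\in S}\varphi(K\theta-i),\qquad S\subset\{0,\dots,K-1\}^d .
$$
Lemma 1(b), with $\nu=\lceil\beta\rceil$, gives
$$
|x_j(g_S)|_\infty\le Cc_0\min\{K^{-\beta},2^{-j\nu}K^{\nu-\beta}\}\le Cc_02^{-j\beta}.
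$$
Thus $\|g_S\|_{\beta,\infty}\le1$ and $\|g_S\|_\infty\le1/2$ when $c_0$ is small.

For a fixed surrogate, let $P_g$ be the law of the runs when $J=g$. By the chain rule, $\mathrm{KL}(P_g,P_0)\le2m\|g\|_\infty^2$ for every sequential procedure. For uniform inputs, $\mathrm{KL}(P_g,P_0)=2m\|g\|_2^2$.

For (i) and (ii), take $\widehat J=0$. If $1\le k\le N/8$, there is a family of $k$-element sets $S$ with pairwise symmetric differences of size at least $k/2$ and log-cardinality at least $c_1k\log(N/k)$, for an absolute $c_1>0$ (Massart 2007, Lemma 4.10). The corresponding functions $D^\alpha g_S$ are separated in $L_q$ by a constant multiple of $K^{r-\beta}(k/N)^{1/q}$. Suppose that $N$ is large and
$$
\max_S\mathrm{KL}(P_{g_S},P_0)\le\tfrac14c_1k\log(N/k). \tag{12}
$$
Fano's inequality then gives an $S$ for which, with probability at least $1/2$,
$$
\|G-D^\alpha g_S\|_q\ge cK^{r-\beta}(k/N)^{1/q}. \tag{13}
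$$
In each case below, (12) and the accuracy constraint hold once $c_0$ is small enough.

*Part (i).* Take $K=\lceil a^{-1/\beta}\rceil$ and $k=\lfloor N/8\rfloor$. Then $\|g_S\|_\infty\le Cc_0a$. Since $K\ge m^{1/(2\beta+d)}$, the divergence is at most $Cc_0^2mK^{-2\beta}\le Cc_0^2N$. Now (13), with $q=p$, proves (i).

*Part (ii).* For $q\le q_*$, apply (i) with $\bar a$ in place of $a$. For $q>q_*$, take $K=\lceil1/h\rceil$, where $h=(\lambda/m)^{1/(2\beta+d)}$. The divergence is then at most
$$
Cc_0^2\,mkK^{-2\beta-d}\le Cc_0^2k\lambda .
$$
If $q=\infty$, take $k=1$. Then $\log N\ge c\lambda$ and $\|g_S\|_2^2\le Cc_0^2\log m/m\le a^2$.

If $q<\infty$, take $k=\lfloor N\bar a^2h^{-2\beta}/8\rfloor$. Since $N\bar a^2h^{-2\beta}\ge m\bar a^2/\lambda\to\infty$, we have $k/N\asymp\bar a^2h^{-2\beta}$, and hence $\|g_S\|_2\le Cc_0\bar a$. Since $h^\beta\ge\epsilon_m$, we also have $N/k\ge8(\epsilon_m/\bar a)^2$. Thus $k\le N/8$ and $\log(N/k)\ge\lambda$.

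In both cases, the right side of (13) is of order $R_q(a,m)$.

*Part (iii).* Take $K=\lceil b^{-1/\beta}\rceil$, and let $g=g_S$ with $S$ the full grid. For small $c_0$,
$$
\|g\|_\infty\le b/4,\qquad V:=\|D^\alpha g\|_p\ge cb^{1-r/\beta}.
$$
Supply the surrogate $\widehat J=g$, and let $\mathcal A=\{\|G\|_p\ge V/2\}$. For small $b$ we have $C'(2b)^{1-r/\beta'}<V/2$. The assumed guarantee at $J=0$ therefore gives $P_0(\mathcal A)\le\delta$. By data processing,
$$
P_g(\mathcal A)\log(1/\delta)-\log2\le\mathrm{KL}(P_g,P_0)\le\tfrac18\log(1/\delta).
$$
Hence $P_g(\mathcal A)\le3/8$. Outside $\mathcal A$, the error at $J=g$ exceeds $V/2$. ∎

Part (i) shows that the exponent in Theorem 1 is optimal whenever the surrogate is at least as accurate as the rate $\epsilon_m$ available from the audit runs alone. Part (iii) shows that the square-root term cannot be reduced by any procedure that adapts to even two smoothness levels. Adaptive transfer down to accuracy $a$ therefore requires order $a^{-2}\log(1/\delta)$ runs, and this many suffice. Part (ii) shows that Theorem 2 is minimax even against procedures that know $a$ and $\beta$.

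## 6. Representative Learners

We illustrate the results with integer $\beta$, $J\in C^\beta(\Theta)$ and $n$ training runs. Each surface rate is quoted under the assumptions of its source.

**Deep ReLU networks.** Suppose that $J$ is a fixed composition of $C^\beta$ maps whose components each depend on at most $d_0$ variables. Sparse least-squares ReLU networks attain the $L_2$ rate $n^{-\beta/(2\beta+d_0)}$ up to logarithms (Schmidt-Hieber 2020). They are piecewise linear, so (1) does not apply. Corollary 1 gives the audited network the $L_2$ derivative rate
$$
n^{-(\beta-r)/(2\beta+d_0)},\qquad1\le r<\beta,
$$
up to logarithms, using $o(n)$ further runs. The exponent is Stone's minimax exponent in dimension $d_0$. The audit does not need to know the composition structure.

**Gradient-penalized networks.** Under squared loss, Xu and Yang (2026, Theorem 3.9) obtain the $L_2$ surface rate $n^{-\beta/(2\beta+d)}$ and gradient rate $n^{-\beta/(4\beta+2d)}$, up to logarithms. Auditing their fit gives the gradient rate $n^{-(\beta-1)/(2\beta+d)}$, up to logarithms, which is faster for every $\beta>2$. This does not settle the rate of their unmodified estimator.

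**Kernel methods and smooth networks.** Corollary 1 gives the $L_2$ derivative rates of all five methods in Lin et al. (2026) from their surface rates alone. With $m=n$, Theorem 2 extends these rates to $L_q$ for all $q\le q_*$. For multiple kernel learning with component dimension $d_*$, the resulting rate is $n^{-(\beta-r)/(2\beta+d_*)}$.

## 7. Conclusion

Once a surrogate has been audited, its accuracy alone suffices for derivative estimation. The audit adapts to unknown smoothness and unknown accuracy at the ordinary Monte Carlo cost, and that cost cannot be reduced. An $L_2$ guarantee keeps its full value up to the exponent $2\beta/(\beta-r)$ and loses value beyond it.

Our optimality statements concern simulation effort. The constructions use order $m^d$ wavelet coefficients of the surrogate, and we have not studied their numerical performance. The exact $L_q$ rate is established for uniform inputs and $a\ge\eta_m$; sequential designs may improve it when $q>q_*$.
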